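\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\trans}{\top}
\newcommand{\fro}{\mathrm{F}}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Sharp Guarantees for Parameter Reduction\\ with the $\epsilon$-Lipschitz Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

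\begin{document}
\maketitle

\begin{abstract}
The $\epsilon$-Lipschitz matrix of Hokanson and Constantine reduces the number of
parameters in a model by ignoring variation below a tolerance: one minimizes the
Frobenius norm over such matrices and keeps the leading eigenvectors. They leave open
whether this finds low-rank structure when it is present. We give guarantees for the
procedure and examples that attain them. Suppose a function has an
$\epsilon$-Lipschitz matrix of rank $r$ and Frobenius norm $\Lambda$. On any set of
diameter $\Delta$, including a finite set of queries, every minimizer at tolerance
$t>\epsilon$ has rank at most $\Lambda^2\Delta^2/(t-\epsilon)^2$. In high dimension, a
ridge function with arbitrarily small noise can attain this bound up to a constant
factor. When the constraints are imposed on the whole domain, the accuracy of the $r$
leading eigenvectors as $\epsilon\to0$ depends on the shape of that domain. On the unit
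ball, a suitable tolerance gives ridge approximation error
$O((\epsilon\Lambda^2)^{1/3})$. For $r\ge2$, no tolerance improves this worst-case
order, nor does any strictly increasing, convex, orthogonally invariant objective in the
squared matrix. On any fixed convex body, a tolerance chosen a posteriori gives error
$O(\sqrt{\ln\ln(1/\epsilon)/\ln(1/\epsilon)})$. This much slower rate is attained for
$r=3$ on the cube in four or more dimensions, where every positive tolerance fixed in
advance fails on some exact ridge function.
\end{abstract}

\section{Introduction}
A simulation with many inputs becomes far cheaper to study once we know a few linear
combinations of those inputs that nearly determine its output. These combinations span
an \emph{active subspace}, usually estimated from gradients~\cite{Con15}. Gradients can
mislead when the output carries \emph{computational noise}~\cite{MW11} or small, rapid
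oscillations. For such models Hokanson and Constantine~\cite{HC21} propose the
\emph{$\epsilon$-Lipschitz matrix}, which disregards changes in the output below a
tolerance and is computed from function values by a semidefinite program. They observe
numerically that the rank of the computed matrix can fall as the tolerance grows, but
note that they cannot guarantee the program finds a low-rank matrix when one
exists~\cite[sec.~8.3]{HC21}. Here we ask how strong a guarantee is possible. We bound
both the rank of the computed matrix and the accuracy of its leading eigenvectors, and
we construct functions that match these bounds.

\subsection{Definitions}
Let $\set D\subset\R^m$ be a bounded set with diameter $\Delta>0$. All vector norms are
Euclidean and $\xi_+\coloneqq\max\{\xi,0\}$. A matrix $\ma L\in\R^{m\times m}$ is a
\emph{$t$-Lipschitz matrix} for $f:\set D\to\R$ if
\begin{equation}\label{eq:def}
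	|f(\ve x)-f(\ve x')|\le\|\ma L(\ve x-\ve x')\|+t
	\qquad\text{for all }\ve x,\ve x'\in\set D.
\end{equation}
This condition depends only on $\ma H=\ma L^\trans\ma L$, and when it holds we call
$\ma H$ \emph{feasible} at tolerance $t$. The program of~\cite{HC21} is
\begin{equation}\label{eq:sdp}
	\begin{split}
	F(t)\coloneqq\min_{\ma H\succeq\ma 0}\ &\Trace\ma H\\
	\text{such that}\ &
	(\ve x-\ve x')^\trans\ma H(\ve x-\ve x')\ge\big(|f(\ve x)-f(\ve x')|-t\big)_+^2
	\quad\text{for all }\ve x,\ve x'\in\set D.
	\end{split}
\end{equation}
We write $\ma L_t$ for the positive semidefinite square root of a minimizer and call it
a \emph{smallest} $t$-Lipschitz matrix. Every statement about $\ma L_t$ applies to every
minimizer. The right side of each constraint is convex and nonincreasing in $t$, so $F$
is too.

We measure a subspace $\set U\subset\R^m$ by its \emph{ridge error}
\begin{equation}
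	\err(f,\set U)\coloneqq\sup\big\{|f(\ve x)-f(\ve x')|:
	\ve x,\ve x'\in\set D,\ \ve x-\ve x'\perp\set U\big\}.
\end{equation}
This is twice the least uniform error of a ridge approximation with active subspace
$\set U$. Given a positive semidefinite $\ma L$ with eigenvalues
$\sigma_1(\ma L)\ge\sigma_2(\ma L)\ge\cdots$, let $\set U_n(\ma L)$ be the span of its
leading $\min\{n,\rank\ma L\}$ eigenvectors, with ties broken arbitrarily.
From~\eqref{eq:def} we obtain a computable bound (cf.~\cite[Thm.~4.1]{HC21}):
\begin{equation}\label{eq:cert}
	\err(f,\set U_n(\ma L_t))\le t+\Delta\,\sigma_{n+1}(\ma L_t).
\end{equation}

Finally, $\set R(r,\Lambda,\epsilon)$ denotes the set of functions on $\set D$ that have
an $\epsilon$-Lipschitz matrix $\ma A\succeq\ma0$ with $\rank\ma A\le r$ and
$\|\ma A\|_\fro\le\Lambda$. We write $\ma P$ for the orthogonal projector onto the range
of $\ma A$. This range has ridge error at most $\epsilon$, which is the accuracy we hope
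to recover. Throughout, $\epsilon$ is the \emph{noise level} of the function and $t$ is
the \emph{tolerance} chosen by the user. Note that $F(t)\le\Lambda^2$ for all
$t\ge\epsilon$.

\subsection{Elementary Rules}
We use three rules to build feasible matrices. First, a matrix that is feasible for
several functions is feasible for their maximum, and so is any larger matrix in the
Loewner order. Second, tolerance can be traded for slope:
\begin{equation}\label{eq:ramp}
	\lambda\min\{\xi,s\}\le t+(\lambda-t/s)_+\,\xi
	\qquad\text{for }\lambda,\xi,t\ge0\text{ and }s>0.
\end{equation}
Third, for any $\theta>0$,
\begin{equation}\label{eq:sum}
	\big(\|\ma B\ve h\|+\|\ma C\ve h\|\big)^2\le
	\ve h^\trans\big[(1+\theta)\ma B^\trans\ma B+(1+\theta^{-1})\ma C^\trans\ma C\big]\ve h.
\end{equation}
With $\theta=\|\ma C\|_\fro/\|\ma B\|_\fro$ the matrix in brackets has trace
$(\|\ma B\|_\fro+\|\ma C\|_\fro)^2$; a term that is zero is simply dropped. This is the
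standard outer bound for a sum of ellipsoids~\cite{DWP01}.

\subsection{Summary of Results}
Let $f\in\set R(r,\Lambda,\epsilon)$. In section~\ref{sec:rank} we show that on any
domain
\begin{equation*}
	\rank\ma L_t\le\Lambda^2\Delta^2/(t-\epsilon)^2\qquad\text{for every }t>\epsilon.
\end{equation*}
On a ball of large enough dimension this is sharp up to a constant factor, however small
$\epsilon>0$ is. Hence the program does return low-rank matrices, but the rank it returns
can be far larger than $r$.

We may instead truncate $\ma L_t$ to $n\ge r$ eigenvectors. In section~\ref{sec:ball} we
show that on the unit ball a suitable tolerance gives ridge error of order at most
\begin{equation*}
	\epsilon+\left(\frac{\epsilon\Lambda^2}{n+1-r}\right)^{1/3}.
\end{equation*}
For $2\le r\le n<m$ and small $\epsilon$, a single function attains this order at every
tolerance $t\ge\epsilon$. It does so for every strictly increasing, convex, orthogonally
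invariant objective in place of $\Trace\ma H$. The tolerance achieving this order is
typically much larger than the noise level. The choice $t=\epsilon$, made in the examples
of~\cite[secs.~8.1--8.2]{HC21}, can leave an error that does not tend to zero with
$\epsilon$.

The usual domain in applications is the cube, and there the guarantee is much weaker. In
section~\ref{sec:cube} we show that on any convex body some tolerance gives error of
order at most
\begin{equation*}
	\Lambda\Delta\sqrt{\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}}
	\qquad\text{as }\epsilon\to0,
\end{equation*}
and that this rate is attained on $[-1,1]^m$ for $r=n=3$ and each fixed $m\ge4$.
Section~\ref{sec:design} transfers both error bounds to finite designs.

Our lower bounds concern the program with constraints on the whole domain. We do not
determine the rates for $r=1$ on the ball or for $r\le2$ on the cube, and the cube
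example treats only the Frobenius norm. We have not optimized constants; those in the
cube example are very small.

\subsection{Comparison to Other Rank Guarantees}
Trace minimization recovers low-rank matrices under restricted isometry
conditions~\cite{RFP10}, but we are not free to choose the constraints
in~\eqref{eq:sdp}. The closest program we know of is SqueezeFit~\cite{MMV20}, which
minimizes $\Trace\ma H$ subject to $\ma 0\preceq\ma H\preceq\ma I$ while keeping
differently labeled points apart. Its recovery guarantees assume a model for the data,
whereas we allow any bounded noise. Classical rank reduction produces \emph{some}
exact~\cite{Pat98} or approximate~\cite{SYZ08} solution whose rank is bounded in terms of
the number of constraints. Theorem~\ref{thm:rank} bounds the rank of \emph{every} exact
solution, regardless of the number of constraints. In this it resembles the bound on the
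support of the lasso estimator in~\cite{BRT09}. There are also algorithms designed to
recover ridge functions from point queries under smoothness
assumptions~\cite{CDD+12,FSV12}. Our lower bounds are limits of the
program~\eqref{eq:sdp} and its convex variants, not of all algorithms.

\section{Rank of the Smallest Lipschitz Matrix}\label{sec:rank}
In this section we first show that any slack in the tolerance limits the rank of the
minimizer. We then construct a noisy ridge function whose smallest Lipschitz matrices are
known in closed form. This function shows the rank bound is sharp, and we use it again in
section~\ref{sec:ball}.

\subsection{An Upper Bound}
The following result needs no assumption on $\set D$ beyond boundedness. In particular,
$\set D$ may be a finite set of query points.

\begin{theorem}\label{thm:rank}
	If $\ma A$ is any $\epsilon$-Lipschitz matrix for $f$ and $t>\epsilon$, then
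	\begin{equation}
		\rank\ma L_t\le
		\frac{\Delta^2\big(\|\ma A\|_\fro^2-\|\ma L_t\|_\fro^2\big)}{(t-\epsilon)^2}.
	\end{equation}
\end{theorem}
\begin{proof}
	Let $\ma Q$ be the orthogonal projector onto the range of $\ma L_t$ and let
	$c=(t-\epsilon)^2/\Delta^2$. Consider a pair of points with
	$\omega\coloneqq|f(\ve x)-f(\ve x')|>t$ and put $\ve h=\ve x-\ve x'$. Then
	\begin{equation*}
		\ve h^\trans(\ma A^\trans\ma A-c\ma Q)\ve h
		\ge(\omega-\epsilon)^2-(t-\epsilon)^2\ge(\omega-t)^2.
	\end{equation*}
	Hence $\ma H_\theta\coloneqq(1-\theta)\ma L_t^2+\theta(\ma A^\trans\ma A-c\ma Q)$
	satisfies the constraints of all such pairs for $0\le\theta\le1$. For small
	$\theta>0$ we have $(1-\theta)\ma L_t^2\succeq\theta c\ma Q$. Then
	$\ma H_\theta\succeq\ma0$, so the constraints with $\omega\le t$ hold as well.
	Minimality gives $\Trace\ma H_\theta\ge\Trace\ma L_t^2$, that is,
	$\|\ma A\|_\fro^2-c\rank\ma L_t\ge\|\ma L_t\|_\fro^2$.
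\end{proof}

\subsection{A Noisy Ridge Function}\label{sec:rank:example}
Fix integers $\ell,k\ge1$ and numbers $\epsilon,s$ such that
\begin{equation}\label{eq:params}
	0<\epsilon\le s\le\tfrac14,\qquad
	b\coloneqq s\sqrt{2k/\ell}\le\tfrac12,\qquad
	2\ell\epsilon\le ks.
\end{equation}
Write points in the unit ball of $\R^{\ell+k}$ as $\ve x=(\ve z,\ve w)$ with
$\ve z\in\R^\ell$ and $\ve w\in\R^k$, and let
$\set S\coloneqq\{(\ve z,\ve w):\|\ve z\|=s,\ \|\ve w\|=b\}$. We start from a ridge
function $g_0$, raise it slightly near the origin, and lower it slightly near $\set S$:
\begin{gather}
	g_0(\ve x)\coloneqq(s-\|\ve z\|)_++\tfrac\epsilon2,\qquad
	g_1(\ve x)\coloneqq s+\epsilon-2\|\ve x\|,\qquad
	g_2(\ve x)\coloneqq2\dist(\ve x,\set S),\notag\\
	g\coloneqq\max\big\{g_1,\min\{g_0,g_2\}\big\}.\label{eq:gball}
\end{gather}
The function $g$ is nonnegative and Lipschitz. Since $g_0$ has Lipschitz constant one,
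equals $s+\epsilon/2$ at the origin, and equals $\epsilon/2$ on $\set S$,
\begin{equation}\label{eq:close}
	g_1\le g_0+\tfrac\epsilon2\qquad\text{and}\qquad g_2\ge g_0-\tfrac\epsilon2.
\end{equation}
Thus $|g-g_0|\le\epsilon/2$, and the rank-$\ell$ projector $\diag(\ma I_\ell,\ma0)$ is an
$\epsilon$-Lipschitz matrix for $g$. Nevertheless, the smallest Lipschitz matrix has full
rank.

\begin{lemma}\label{lem:ball}
	For $\epsilon\le t\le s$, the program~\eqref{eq:sdp} for $g$ has the unique minimizer
	\begin{equation}\label{eq:Hstar}
		\ma H_\star=\diag(a^2\ma I_\ell,\gamma\ma I_k),\qquad
		a\coloneqq\frac{s+\epsilon/2-t}{s},\qquad
		\gamma\coloneqq\frac{\epsilon\,(s-t+3\epsilon/4)}{b^2},
	\end{equation}
	where $0<a<1$ and $0<\gamma\le1/4$. Moreover, every feasible $\ma H$ satisfies
	\begin{equation}\label{eq:partial}
		\sum_{i=1}^j[\ma H]_{ii}\ge\sum_{i=1}^j[\ma H_\star]_{ii},\qquad j=1,\ldots,\ell+k.
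	\end{equation}
\end{lemma}
\begin{proof}
	By~\eqref{eq:params}, $\gamma\le\epsilon s/b^2=\ell\epsilon/(2ks)\le1/4$. Hence
	$\ma L_\star\coloneqq\ma H_\star^{1/2}$ has spectral norm at most one. Also
	$a^2s^2+\gamma b^2=(s+\epsilon-t)^2$, so $\|\ma L_\star\ve y\|=s+\epsilon-t$ for all
	$\ve y\in\set S$.

	We first check feasibility. The difference $g(\ve x)-g(\ve x')$ is at most
	$g_i(\ve x)-g_j(\ve x')$ for some $i\in\{0,1\}$ and $j\in\{0,2\}$. If
	$(i,j)\ne(1,2)$, then by~\eqref{eq:close} and~\eqref{eq:ramp} this is at most
	\begin{equation*}
		\min\{\|\ve z-\ve z'\|,s\}+\tfrac\epsilon2\le t+a\|\ve z-\ve z'\|
		\le t+\|\ma L_\star(\ve x-\ve x')\|.
	\end{equation*}
	In the remaining case let $\ve y\in\set S$ be nearest to $\ve x'$. By the triangle
	inequality,
	\begin{equation*}
		g_1(\ve x)-g_2(\ve x')=t+\|\ma L_\star\ve y\|-2\|\ve x\|-2\|\ve x'-\ve y\|
		\le t+\|\ma L_\star(\ve x-\ve x')\|.
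	\end{equation*}

	Now let $\ma H$ be feasible and partition $\ma X\coloneqq\ma H-\ma H_\star$ into
	blocks of sizes $\ell$ and $k$. For unit vectors $\ve u\in\R^\ell$ and
	$\ve v\in\R^k$ we have $g(\ve0)=s+\epsilon$, $g(s\ve u,\ve0)\le\epsilon/2$, and
	$g(s\ve u,\pm b\ve v)=0$. Pairing the origin with the other points yields
	\begin{equation}\label{eq:X}
		\ma X_{11}\succeq\ma0,\qquad
		s^2\ve u^\trans\ma X_{11}\ve u+b^2\ve v^\trans\ma X_{22}\ve v
		\ge2sb\,|\ve u^\trans\ma X_{12}\ve v|.
	\end{equation}
	Averaging $\ve u$ over an orthonormal basis gives
	$\ma X_{22}\succeq-\frac{1}{2k}(\Trace\ma X_{11})\ma I_k$. This
	proves~\eqref{eq:partial} and shows that
	$\Trace\ma X\ge\frac12\Trace\ma X_{11}\ge0$. If $\Trace\ma X=0$, then
	$\ma X_{11}=\ma0$. In that case $\ma X_{22}$ is positive semidefinite with zero
	trace, so it vanishes, and~\eqref{eq:X} forces $\ma X_{12}=\ma0$.
\end{proof}

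\begin{corollary}\label{cor:rank}
	Let $r\ge1$, $0<\epsilon\le s\le1/4$, and $m=r+\lfloor r/(8s^2)\rfloor$. On the unit
	ball of $\R^m$ there is an $f\in\set R(r,\sqrt r,\epsilon)$ such that
	$\rank\ma L_t=m>r/(8s^2)$ for all $t\in[\epsilon,s]$.
\end{corollary}
\begin{proof}
	Take $\ell=r$ and $k=m-r\ge2r$. Then~\eqref{eq:params} holds and
	Lemma~\ref{lem:ball} applies.
\end{proof}

For comparison, at $t=s\ge2\epsilon$ Theorem~\ref{thm:rank} bounds this rank by
$16r/s^2$.

\section{Ridge Approximation on the Ball}\label{sec:ball}
The extra eigenvalues in~\eqref{eq:Hstar} are small when $\epsilon$ is small, so
truncating $\ma L_t$ may still give a good subspace. In this section we bound the extra
eigenvalues on the ball. We then show that they can displace a direction on which the
function really depends, so that the resulting error bound cannot be improved.

\subsection{An Error Bound}
The only property of the ball we need is that projection does not leave it.

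\begin{theorem}\label{thm:ball:upper}
	Let $f\in\set R(r,\Lambda,\epsilon)$ with $\epsilon>0$, and suppose
	$\ma P\set D\subset\set D$. If $t\ge\epsilon$, $r\le n<m$, and $k=n+1-r$, then
	\begin{equation}\label{eq:ball:upper}
		\sum_{i>r}\sigma_i(\ma L_t)^2\le\frac{2\epsilon\Lambda^2}{t}
		\qquad\text{and}\qquad
		\err(f,\set U_n(\ma L_t))\le t+\Lambda\Delta\sqrt{\frac{2\epsilon}{kt}}.
	\end{equation}
	In particular, on the unit ball the tolerance
	$t=\max\{\epsilon,(2\epsilon\Lambda^2/k)^{1/3}\}$ gives error at most $3t$.
\end{theorem}
\begin{proof}
	Since $\ma A(\ve x-\ma P\ve x)=\ve0$, we have
	$|f(\ve x)-f(\ma P\ve x)|\le\epsilon$ for all $\ve x\in\set D$.
	Applying~\eqref{eq:def} to projected pairs shows that $\ma L_t\ma P$ is a
	$(t+2\epsilon)$-Lipschitz matrix for $f$. It has rank at most $r$, so by the
	Eckart--Young theorem
	\begin{equation}\label{eq:tail}
		\sum_{i>r}\sigma_i(\ma L_t)^2\le\|\ma L_t(\ma I-\ma P)\|_\fro^2
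		=\|\ma L_t\|_\fro^2-\|\ma L_t\ma P\|_\fro^2\le F(t)-F(t+2\epsilon).
	\end{equation}
	As $F$ is convex and $0\le F\le\Lambda^2$ on $[\epsilon,\infty)$,
	\begin{equation*}
		\frac{F(t)-F(t+2\epsilon)}{2\epsilon}
		\le\frac{F(\epsilon)-F(t+2\epsilon)}{t+\epsilon}\le\frac{\Lambda^2}{t}.
	\end{equation*}
	This proves the first bound. The second follows from~\eqref{eq:cert}, because the sum
	in~\eqref{eq:tail} is at least $k\,\sigma_{n+1}(\ma L_t)^2$. On the unit ball
	$\Delta=2$, and $2\epsilon\Lambda^2/k\le t^3$ for the stated tolerance.
\end{proof}

The hypothesis $\ma P\set D\subset\set D$ also holds on $[-1,1]^m$ when the range of
$\ma A$ is spanned by coordinate axes.

\subsection{Hiding a Weak Direction}\label{sec:hide}
To turn a spurious eigenvalue into ridge error, we append one variable whose slope is
smaller than that eigenvalue. We will do this on both the ball and the cube.

Let $\set D$ be the unit ball or the cube $[-1,1]^m$, let $n<m$, and let $\set D'$ be the
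corresponding body in $\R^n$. Let $\alpha>0$ and let $g:\set D'\to[0,\infty)$ be
Lipschitz. Suppose there are points $\ve x_0,\ve c\in\R^n$ of norm at most $3/4$ such that
\begin{equation}\label{eq:flat}
	g(\ve x_0)=0\qquad\text{and}\qquad
	g(\ve x)\le\alpha/2\quad\text{whenever }\|\ve x-\ve c\|\le1/8.
\end{equation}
On $\set D$ define
\begin{equation}\label{eq:hide}
	f(\ve x)\coloneqq\max\{g(x_1,\ldots,x_n),\psi(x_{n+1})\},\qquad
	\psi(\xi)\coloneqq\alpha\min\{2\xi_+,1\}.
\end{equation}

\begin{lemma}\label{lem:hide}
	Let $t\ge0$ and $\beta\coloneqq2(\alpha-t)_+$.
	\begin{enumerate}
	\item[(a)] If $\ma H$ is feasible for $f$ at tolerance $t$, then its leading
	$n\times n$ block is feasible for $g$ and $[\ma H]_{n+1,n+1}\ge\beta^2$. Conversely,
	if $\ma H'$ is feasible for $g$, then $\diag(\ma H',\beta^2,\ma0)$ is feasible for
	$f$.
	\item[(b)] If $\ma L\succeq\ma0$ and $\sigma_n(\ma L)\ge2\|\ma L\ve e_{n+1}\|$, then
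	$\err(f,\set U_n(\ma L))\ge\alpha/3$.
	\item[(c)] Suppose that $t\ge\alpha$, or that every smallest $t$-Lipschitz matrix for
	$g$ has $\sigma_n\ge4\alpha$. Then every smallest $t$-Lipschitz matrix $\ma L_t$ for
	$f$ has $\err(f,\set U_n(\ma L_t))\ge\alpha/3$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(a) We have $f=g$ on the section $\set D'\times\{\ve0\}$, and $f$ rises from $0$ to
	$\alpha$ between $(\ve x_0,0,\ve0)$ and $(\ve x_0,\frac12,\ve0)$. This gives the first
	claim. By~\eqref{eq:ramp}, $|\psi(\xi)-\psi(\xi')|\le t+\beta|\xi-\xi'|$, so the rule
	for maxima gives the converse.

	(b) Let $\ma Q$ be the orthogonal projector onto $\set U_n(\ma L)$. If
	$\sigma_n(\ma L)=0$, then $\ma L\ve e_{n+1}=\ve0$ and so $\ma Q\ve e_{n+1}=\ve0$.
	Otherwise
	$\|\ma Q\ve e_{n+1}\|\le\|\ma L\ve e_{n+1}\|/\sigma_n(\ma L)\le1/2$. In either case,
	normalizing $(\ma I-\ma Q)\ve e_{n+1}$ gives a unit vector
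	$\ve h\perp\set U_n(\ma L)$ with $h_{n+1}\ge\sqrt3/2$. The ball of radius $1/8$ about
	$(\ve c,\frac38,\ve0)$ lies in $\set D$, and by~\eqref{eq:flat} we have
	$f(\ve x)=2\alpha x_{n+1}$ there. Along the diameter of this ball in direction
	$\ve h$, the function changes by at least $\sqrt3\,\alpha/4>\alpha/3$.

	(c) By (a), the leading block of $\ma L_t^2$ is a minimizer for $g$ and
	$\|\ma L_t\ve e_{n+1}\|=\beta$. If $t\ge\alpha$, then $\beta=0$. Otherwise eigenvalue
	interlacing gives $\sigma_n(\ma L_t)\ge4\alpha\ge2\beta$. In both cases (b) applies.
\end{proof}

\begin{remark}\label{rem:spike}
	Our lower bounds are stated for $t\ge\epsilon$, and smaller tolerances offer no escape
	in the worst case. Change the value of $f$ at the single point
	$(\ve x_0,-\frac12,\ve0)$ from $0$ to $\epsilon$. The new function has no
	$t$-Lipschitz matrix for $t<\epsilon$. It is the maximum of $f$ and a function with
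	values in $\{0,\epsilon\}$, so Lemma~\ref{lem:hide} holds with the same proof for
	$t\ge\epsilon$.
\end{remark}

\subsection{A Matching Lower Bound}
The Frobenius norm is one of many ways to order Lipschitz
matrices~\cite[sec.~1.3]{HC21}. Could another convex program do better? Call a
real-valued function $\Phi$ on the positive semidefinite matrices a \emph{convex
ordering} if it is convex, invariant under orthogonal similarity, and strictly increasing
in the Loewner order. Examples are $\Phi(\ma H)=\Trace\ma H^{p/2}$ for $2\le p<\infty$,
where $p=2$ gives~\eqref{eq:sdp}.

\begin{theorem}\label{thm:ball:lower}
	Let $\set D$ be the unit ball of $\R^m$ and $2\le r\le n<m$. Suppose $\epsilon>0$ is
	small enough that
	\begin{equation}
		s\coloneqq\left(\frac{(r-1)\,\epsilon}{n+1-r}\right)^{1/3}
		\qquad\text{satisfies}\qquad 8\epsilon\le s\le\frac14.
	\end{equation}
	Then there is a Lipschitz function $f\in\set R(r,\sqrt r,\epsilon)$ with the following
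	property. For every $t\ge\epsilon$, every convex ordering $\Phi$, and every
	$\ma L\succeq\ma0$ minimizing $\Phi(\ma L^2)$ over the $t$-Lipschitz matrices for $f$,
	\begin{equation}
		\err(f,\set U_n(\ma L))\ge s/24.
	\end{equation}
\end{theorem}
\begin{proof}
	Take $g$ from~\eqref{eq:gball} with $\ell=r-1$ and $k=n+1-r$. The
	conditions~\eqref{eq:params} hold because $b^2=2\epsilon/s\le1/4$ and
	$2\ell\epsilon=2ks^3$. Set $\alpha=s/8\ge\epsilon$. Then~\eqref{eq:flat} holds with
	any $\ve x_0\in\set S$ and with $\ve c=\ve e_1/2$, since $g\le\epsilon/2$ within
	distance $1/8$ of $\ve c$. Define $f$ by~\eqref{eq:hide}. By
	Lemma~\ref{lem:hide}(a), $\diag(\ma I_{r-1},\ma0,2\alpha,\ma0)$ is an
	$\epsilon$-Lipschitz matrix for $f$, so $f\in\set R(r,\sqrt r,\epsilon)$. Write
	$\ma H=\ma L^2$.

	First suppose $t\ge\alpha$. By Lemma~\ref{lem:hide}(a), the leading $n\times n$ block
	of $\ma H$, padded with zeros, is feasible. By interlacing, each of its ordered
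	eigenvalues is at most the corresponding eigenvalue of $\ma H$. As $\Phi$ is strictly
	increasing and $\ma H$ is optimal, the two matrices have the same trace. Hence
	$\ma L\ve e_{n+1}=\ve0$ and Lemma~\ref{lem:hide}(b) applies.

	Now suppose $\epsilon\le t<\alpha$. Since $t\le s/2$, the entries
	in~\eqref{eq:Hstar} satisfy
	\begin{equation}\label{eq:order}
		a^2\ge\frac14\ge\gamma\ge\frac{\epsilon s}{2b^2}=\frac{s^2}{4}
		=(4\alpha)^2\ge\beta^2.
	\end{equation}
	Thus the feasible matrix $\diag(\ma H_\star,\beta^2,\ma0)$ has a nonincreasing
	diagonal, which we call $\ve d$. For each $j$, the sum of the $j$ largest eigenvalues
	of $\ma H$ is at least the sum of its first $j$ diagonal entries.
	By~\eqref{eq:partial} and Lemma~\ref{lem:hide}(a), the latter is at least
	$d_1+\cdots+d_j$. That is, the eigenvalues of $\ma H$ weakly majorize $\ve d$. It
	follows~\cite[5.A.9 and 4.C.1]{MOA11} that $\ve d\le\ve d'$ entrywise for some convex
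	combination $\ve d'$ of permutations of these eigenvalues. Therefore
	\begin{equation*}
		\Phi(\diag\ve d)\le\Phi(\diag\ve d')\le\Phi(\ma H),
	\end{equation*}
	and optimality of $\ma H$ forces $\ve d=\ve d'$. So $\Trace\ma H=\sum_id_i=F(t)$, and
	$\ma L$ is also a smallest $t$-Lipschitz matrix in the Frobenius norm. By
	Lemma~\ref{lem:ball} and~\eqref{eq:order}, Lemma~\ref{lem:hide}(c) applies.
\end{proof}

On the same class of functions, Theorem~\ref{thm:ball:upper} achieves error at most
$3(2r\epsilon/k)^{1/3}<5s$. The two bounds agree up to an absolute constant, so in the
worst case the Frobenius norm is as good as any convex ordering. The dependence on $n$ is
also sharp. Guaranteeing an error of order $\epsilon$ takes $n$ of order $r/\epsilon^2$
eigenvectors, when the ambient dimension is that large, although some subspace of
dimension $r$ has that accuracy.

Setting the tolerance equal to the noise level can be much worse.

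\begin{corollary}\label{cor:noise}
	For every $0<\epsilon\le1/9$ there is an $f\in\set R(2,\sqrt2,\epsilon)$ on the unit
	ball of $\R^3$ such that $\err(f,\set U_2(\ma L_\epsilon))\ge1/27$.
\end{corollary}
\begin{proof}
	Use the same construction with $\ell=k=1$, $s=2\epsilon$, and $\alpha=1/9$. At
	$t=\epsilon$, \eqref{eq:Hstar} gives $a^2=9/16$ and $\gamma=7/32$. Both exceed
	$(4\alpha)^2$, so Lemma~\ref{lem:hide}(c) applies.
\end{proof}

\subsection{Nonconvex Orderings}
Convexity cannot be dropped from Theorem~\ref{thm:ball:lower}. For instance, minimizing
the trace of $\ma L$ rather than that of $\ma L^2$ improves the exponent from $1/3$ to at
least $1/2$, at the price of an objective that is concave in $\ma H$.

\begin{proposition}
	Let $p>0$ and let $f$ on the unit ball have an $\epsilon$-Lipschitz matrix
	$\ma A\succeq\ma0$ of rank at most $r<m$ with
	$\sum_i\sigma_i(\ma A)^p\le\Lambda^p$, where $0<\epsilon\le\Lambda$. For some
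	$t\ge\epsilon$, every $t$-Lipschitz matrix $\ma L\succeq\ma0$ minimizing
	$\sum_i\sigma_i(\ma L)^p$ satisfies
	$\err(f,\set U_r(\ma L))\le6(\epsilon\Lambda^p)^{1/(p+1)}$.
\end{proposition}
\begin{proof}
	Let $F_p(t)$ denote the minimum. As before, $\ma L\ma P$ is a
	$(t+2\epsilon)$-Lipschitz matrix of rank at most $r$, and its singular values do not
	exceed those of $\ma L$. Hence
	$\sigma_{r+1}(\ma L)^p\le F_p(t)-F_p(t+2\epsilon)$. These differences telescope, so
	one of $t=\epsilon,3\epsilon,\ldots,(2J-1)\epsilon$ makes the right side at most
	$\Lambda^p/J$. The error is then at most $2J\epsilon+2\Lambda J^{-1/p}$. Take
	$J=\lceil(\Lambda/\epsilon)^{p/(p+1)}\rceil$.
\end{proof}

\section{Ridge Approximation on the Cube}\label{sec:cube}
Projecting a point of the cube onto a subspace can move it outside the cube, and then the
proof of Theorem~\ref{thm:ball:upper} fails. In this section we repair that proof on any
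convex body, at the cost of a far slower rate. We then show that on the cube this cost is
unavoidable.

\subsection{An Error Bound for Convex Bodies}
Suppose $\set D$ is convex and contains a ball of radius $\rho$. Away from the boundary we
can still project short steps. This multiplies the tolerance by a large factor, where on
the ball it only added $2\epsilon$.

\begin{lemma}\label{lem:chain}
	Let $f\in\set R(r,\Lambda,\epsilon)$ with $\epsilon>0$, let $J\ge1$ be an integer,
	and put
	\begin{equation}\label{eq:R}
		R\coloneqq6J\sqrt r\,\Delta/\rho.
	\end{equation}
	If $\epsilon\le t\le\Lambda\Delta/R$ and $\ma L$ is a $t$-Lipschitz matrix for $f$
	with $\|\ma L\|_\fro\le\Lambda$, then
	\begin{equation}
		\|\ma L\ma P\|_\fro^2\ge F(Rt)-3\Lambda^2/J.
	\end{equation}
\end{lemma}
\begin{proof}
	Place the center of the inscribed ball at the origin and let
	$\tau=Rt/(3\Lambda\Delta)<1$. By convexity, $\set D$ contains the ball of radius
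	$\tau\rho$ about each point of $(1-\tau)\set D$. Take $\ve x,\ve x'\in\set D$ and put
	$\ve h=\ve x'-\ve x$. Scaling either point by $1-\tau$ changes $f$ by at most
	$\epsilon+\tau\Lambda\Delta$.

	Divide the segment between the scaled points into
	$N=1+\lfloor\|\ma P\ve h\|/(\tau\rho)\rfloor$ equal steps $\ve s=(1-\tau)\ve h/N$. If
	a step starts at $\ve y$, then $\ve y+\ma P\ve s\in\set D$, and $f$ differs by at most
	$\epsilon$ between this point and $\ve y+\ve s$. So each step changes $f$ by at most
	$\|\ma L\ma P\ve s\|+2t$. Summing,
	\begin{align*}
		|f(\ve x)-f(\ve x')|
		&\le\|\ma L\ma P\ve h\|+\frac{2t}{\tau\rho}\|\ma P\ve h\|+4t+2\tau\Lambda\Delta\\
		&\le\|\ma L\ma P\ve h\|+\frac{\Lambda}{J\sqrt r}\|\ma P\ve h\|+Rt,
	\end{align*}
	where the last line uses $R\ge12$. By~\eqref{eq:sum},
	$F(Rt)\le(\|\ma L\ma P\|_\fro+\Lambda/J)^2\le\|\ma L\ma P\|_\fro^2+3\Lambda^2/J$.
\end{proof}

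A standard pigeonhole argument over scales now locates a good tolerance.

\begin{theorem}\label{thm:convex}
	Let $\set D$ be convex and contain a ball of radius $\rho$, let
	$f\in\set R(r,\Lambda,\epsilon)$ with $r<m$, and suppose
	$0<\epsilon R^J\le\Lambda\Delta$ with $J$ and $R$ as in~\eqref{eq:R}. Then for at
	least one $t\in\{\epsilon,\epsilon R,\ldots,\epsilon R^{J-1}\}$,
	\begin{equation}\label{eq:convex}
		\err(f,\set U_r(\ma L_t))\le t+\Delta\,\sigma_{r+1}(\ma L_t)
		\le\frac{3\Lambda\Delta}{\sqrt J}.
	\end{equation}
	For fixed $\set D$, $r$, and $\Lambda$, the largest admissible $J$ is
	$(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
	Over the listed tolerances the differences $F(t)-F(Rt)$ sum to at most $\Lambda^2$, so
	one of them is at most $\Lambda^2/J$. For this $t$, Lemma~\ref{lem:chain} gives
	\begin{equation*}
		\sigma_{r+1}(\ma L_t)^2\le\|\ma L_t\|_\fro^2-\|\ma L_t\ma P\|_\fro^2
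		\le F(t)-F(Rt)+3\Lambda^2/J\le4\Lambda^2/J.
	\end{equation*}
	Since $t\le\Lambda\Delta/R\le\Lambda\Delta/\sqrt J$, \eqref{eq:convex} follows
	from~\eqref{eq:cert}. The last claim holds because $\ln R^J=J\ln J+O(J)$.
\end{proof}

The middle expression in~\eqref{eq:convex} is computable, so we can select the tolerance
by minimizing it over the list.

\subsection{A Function with Features Along an Edge}\label{sec:edge}
We now work on $[-1,1]^3$ with the mutually orthogonal vectors
\begin{equation*}
	\ve u=(1,-\tfrac12,-\tfrac12),\qquad\ve v=(0,1,-1),\qquad\ve w=(1,1,1),
\end{equation*}
and the coordinates $y\coloneqq\ve u^\trans\ve x$ and $d\coloneqq2-\ve v^\trans\ve x$.
Here $d=(1-x_2)+(1+x_3)$ measures the distance to the edge $x_2=1$, $x_3=-1$, and
\begin{equation}\label{eq:edge}
	|y-x_1|=\tfrac12|x_2+x_3|\le\tfrac12d.
\end{equation}
Thus near this edge a function of $y$ is almost a function of $x_1$. As $\ve e_1$ is
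shorter than $\ve u$, the program~\eqref{eq:sdp} prefers the second description, even
though $\ve e_1$ points out of the active subspace $\ve w^\perp$. We place a feature along
the edge at each of many scales, so that this preference persists over a wide range of
tolerances.

Let $0<q\le1/4$, let $0\le J\le q^{-3}$ be an integer, and choose positive scales with
$s_0=1/4$ and $s_{j+1}\le s_j/2$. For $j=0,\ldots,J$ define slopes and tent functions
\begin{equation*}
	\lambda_j\coloneqq1+2jq^3\in[1,3],\qquad T_j(y)\coloneqq(s_j-|y-3s_j|)_+.
\end{equation*}
The tents are positive on the disjoint intervals $(2s_j,4s_j)$. Finally, set
\begin{equation}\label{eq:gcube}
	\phi_j\coloneqq\lambda_jT_j(y)+\big(q^3T_j(y)-q^2d\big)_+,\qquad
	g\coloneqq\max\{\phi_0,\ldots,\phi_J,(x_3-x_2)_+\}.
\end{equation}
Then $g\ge0$ depends only on $y$ and $d$, and its Lipschitz constant is at most
$(3+q^3)\|\ve u\|+q^2\|\ve v\|\le4$. Hence four times the projector onto $\ve w^\perp$ is
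a $0$-Lipschitz matrix for $g$.

\begin{lemma}\label{lem:cube}
	There is an absolute constant $q_0\in(0,1/4]$ for which the following holds. Let
	$q\le q_0$, $\alpha\coloneqq q^{3/2}/1100$, and $0<t\le\alpha$. Suppose that for each
	$j=0,\ldots,J$,
	\begin{equation}\label{eq:admissible}
		t\ge q^4s_j\qquad\text{or}\qquad\big(j<J\text{ and }t\le q^3s_{j+1}\big).
	\end{equation}
	Then every smallest $t$-Lipschitz matrix $\ma L$ for $g$ has
	$\sigma_3(\ma L)\ge4\alpha$.
\end{lemma}
\begin{proof}
	Let $\ma H=\ma L^2$ and $\mu\coloneqq\max_j(\lambda_j-t/s_j)$, so that
	$1/2\le\mu\le3$. The constants implied by $O(\cdot)$ below are absolute.

	\emph{Step 1: a feasible matrix.} We claim that for each $j$ and each pair of points,
	with $\ve h=\ve x-\ve x'$,
	\begin{equation}\label{eq:phi}
		|\phi_j(\ve x)-\phi_j(\ve x')|\le
		t+(\mu+q^4)|\ve u^\trans\ve h|+q^3|h_1|+q^2|\ve v^\trans\ve h|.
	\end{equation}
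	In the second case of~\eqref{eq:admissible} we have
	$\mu\ge\lambda_{j+1}-q^3=\lambda_j+q^3$, and~\eqref{eq:phi} is immediate
	from~\eqref{eq:gcube}. In the first case, compare the second term of $\phi_j$ with
	$(q^3T_j(x_1)-q^2d)_+$. Both vanish when $d\ge qs_j$, and elsewhere they differ by at
	most $q^4s_j/2$ by~\eqref{eq:edge}. So this term changes by at most
	$q^4s_j+q^3|h_1|+q^2|\ve v^\trans\ve h|$. The first term changes by at most
	$\lambda_j\min\{|\ve u^\trans\ve h|,s_j\}$. By~\eqref{eq:ramp} with tolerance
	$t-q^4s_j\ge0$, this is at most $t-q^4s_j+(\mu+q^4)|\ve u^\trans\ve h|$, which
	proves~\eqref{eq:phi}.

	By~\eqref{eq:sum}, there is a matrix $\ma G\succeq\ma0$ with
	\begin{equation*}
		\big((\mu+q^4)|\ve u^\trans\ve h|+q^3|h_1|\big)^2\le\ve h^\trans\ma G\ve h,
		\qquad\Trace\ma G=\Big(\sqrt{3/2}\,(\mu+q^4)+q^3\Big)^2.
	\end{equation*}
	Apply~\eqref{eq:sum} again with $\theta=2q^4$ to absorb the last term
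	of~\eqref{eq:phi}. Since $q^4+\frac12\le(1-t/2)^2$, the matrix
	$(1+2q^4)\ma G+(1-t/2)^2\ve v\ve v^\trans$ is feasible for every $\phi_j$. It is also
	feasible for $(x_3-x_2)_+$ by~\eqref{eq:ramp}, because that function changes by at
	most $\min\{|\ve v^\trans\ve h|,2\}$. Hence it is feasible for $g$, and
	\begin{equation}\label{eq:trace:upper}
		\Trace\ma H\le2(1-t/2)^2+\tfrac32\mu^2+\sqrt6\,\mu q^3+O(q^4).
	\end{equation}

	\emph{Step 2: three constraints.} Put $U\coloneqq\frac49\ve u^\trans\ma H\ve u$ and
	$W\coloneqq\ve w^\trans\ma H\ve w$, so that
	\begin{equation*}
		\Trace\ma H=\tfrac32U+\tfrac12\ve v^\trans\ma H\ve v+\tfrac13W.
	\end{equation*}
	As $g(\ve0)=0$ and $g(-\ve v)=2$, we have $\ve v^\trans\ma H\ve v\ge(2-t)^2$.
	With~\eqref{eq:trace:upper} this gives
	\begin{equation}\label{eq:U}
		U\le\mu^2+\tfrac23\sqrt6\,\mu q^3+O(q^4).
	\end{equation}
	Next choose $j$ attaining the maximum in $\mu$. Along the edge, $g$ rises from $0$ to
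	$(\lambda_j+q^3)s_j$ between $(2s_j,1,-1)$ and $(3s_j,1,-1)$. In the interior, it rises
	from $0$ to $\lambda_js_j$ between $(2s_j,0,0)$ and $(0,-3s_j,-3s_j)$. These
	displacements are $s_j(\frac23\ve u+\frac13\ve w)$ and
	$s_j(\frac23\ve u-\frac83\ve w)$, so
	\begin{equation*}
		\big\|\ma L(\tfrac23\ve u+\tfrac13\ve w)\big\|^2\ge(\mu+q^3)^2,\qquad
		\big\|\ma L(\tfrac23\ve u-\tfrac83\ve w)\big\|^2\ge\mu^2.
	\end{equation*}
	Adding these with weights $8/9$ and $1/9$ cancels the cross terms and leaves
	\begin{equation}\label{eq:UW}
		U+\tfrac89W\ge\mu^2+\tfrac{16}9\mu q^3.
	\end{equation}
	Now $\frac{16}9-\frac23\sqrt6>0.14$ and $\mu\ge1/2$. Subtracting~\eqref{eq:U}
	from~\eqref{eq:UW} therefore gives $W\ge0.07q^3-O(q^4)\ge q^3/16$ once $q_0$ is small
	enough. In terms of $\widehat{\ve w}\coloneqq\ve w/\sqrt3$,
	\begin{equation}\label{eq:Lw}
		\|\ma L\widehat{\ve w}\|\ge q^{3/2}/7>157\alpha.
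	\end{equation}

	\emph{Step 3: the last eigenvector.} Let $\ve z$ be a unit eigenvector of $\ma L$ for
	$\sigma\coloneqq\sigma_3(\ma L)$, with $\ve z^\trans\ve w\ge0$. On the balls of radius
	$1/16$ about $(\frac58,\frac14,-\frac14)$ and $(-\frac12,-\frac14,\frac14)$, the
	function $g$ is affine with gradients $\ve u$ and $-\ve v$, respectively.
	Applying~\eqref{eq:def} to their diameters in direction $\ve z$ shows that
	$|\ve u^\trans\ve z|$ and $|\ve v^\trans\ve z|$ are at most $\sigma+8t$. Hence
	\begin{equation*}
		\|\ve z-\widehat{\ve w}\|^2\le2\big(1-(\ve z^\trans\widehat{\ve w})^2\big)
		\le2\big(\tfrac23+\tfrac12\big)(\sigma+8t)^2\le4(\sigma+8t)^2.
	\end{equation*}
	Since $\|\ma L\|_\fro\le4\sqrt2<6$, we get
	$\|\ma L\widehat{\ve w}\|\le\sigma+12(\sigma+8t)\le13\sigma+96\alpha$. Comparing
	with~\eqref{eq:Lw} yields $\sigma\ge4\alpha$.
\end{proof}

\subsection{A Matching Lower Bound}
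Each new scale raises the slope by $2q^3$ and extends the range of affected tolerances by
a factor of $1/q$. A bounded Lipschitz constant pays for $q^{-3}$ scales. This balance
produces the rate in Theorem~\ref{thm:convex}, including its iterated logarithm.

\begin{theorem}\label{thm:cube}
	There are absolute constants $c,\epsilon_0>0$ such that the following hold on
	$\set D=[-1,1]^m$ for every $m\ge4$.
	\begin{enumerate}
	\item[(a)] For every $t>0$ there is an $f\in\set R(3,6,0)$ with
	$\err(f,\set U_3(\ma L_t))\ge c$.
	\item[(b)] For every $0<\epsilon\le\epsilon_0$ there is an $f\in\set R(3,6,0)$ with
	\begin{equation}\label{eq:cube}
		\err(f,\set U_3(\ma L_t))\ge c\sqrt{\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}}
		\qquad\text{for all }t\ge\epsilon.
	\end{equation}
	There is also an $f\in\set R(3,6,\epsilon)$ that satisfies~\eqref{eq:cube} and has no
	$t$-Lipschitz matrix for $t<\epsilon$.
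	\end{enumerate}
\end{theorem}
\begin{proof}
	Take $g$ from~\eqref{eq:gcube} and $\alpha=q^{3/2}/1100$. As $g$ vanishes within
	distance $1/8$ of $(-\frac12,\frac14,-\frac14)$, this point serves as both $\ve x_0$
	and $\ve c$ in~\eqref{eq:flat}. Define $f$ by~\eqref{eq:hide} with $n=3$. By
	Lemma~\ref{lem:hide}(a), $f$ has a $0$-Lipschitz matrix with nonzero eigenvalues $4$,
	$4$, and $2\alpha$, so $f\in\set R(3,6,0)$. By Lemmas~\ref{lem:cube}
	and~\ref{lem:hide}(c), the error is at least $q^{3/2}/3300$ whenever $q\le q_0$ and
	$t>0$ satisfies~\eqref{eq:admissible}. It remains to choose $q$ and the scales.

	For (a), let $q=q_0$. If $t\ge q^4/4$, take $J=0$. Otherwise take $J=1$ and
	$s_1=t/q^3\le s_0/2$. In both cases~\eqref{eq:admissible} holds.

	For (b), write $E=\ln(1/\epsilon)$ and let
	\begin{equation*}
		q^3=\frac{\ln E}{6E},\qquad J=\lfloor q^{-3}\rfloor,\qquad s_j=\frac{q^j}{4}.
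	\end{equation*}
	For small $\epsilon_0$ we have $q\le q_0$. Since $q^4s_j=q^3s_{j+1}$,
	condition~\eqref{eq:admissible} holds for every $t$ when $j<J$. For $j=J$ it holds
	whenever $t\ge\epsilon$, because
	\begin{equation*}
		q^4s_J\le\exp\Big(-\tfrac13q^{-3}\ln q^{-3}\Big)
		=\exp\Big(-\frac{2E}{\ln E}\ln\frac{6E}{\ln E}\Big)\le e^{-E}=\epsilon.
	\end{equation*}
	This proves~\eqref{eq:cube}. The final claim follows from Remark~\ref{rem:spike}.
\end{proof}

Part (b) shows that the rate in Theorem~\ref{thm:convex} cannot be improved. Part (a)
shows that its search over tolerances is also necessary. On the ball a good tolerance is
determined by $\epsilon$, $\Lambda$, $r$, and $n$, but on the cube it must depend on the
function itself.

\section{Finite Designs}\label{sec:design}
In practice we impose the constraints of~\eqref{eq:sdp} only at the points of a finite
design $\set X\subset\set D$. Theorem~\ref{thm:rank} applies to this program unchanged.
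The two error bounds also carry over, with the dispersion of the design acting as
additional noise.

\begin{corollary}
	Let $f\in\set R(r,\Lambda,\epsilon)$ on $\set D$ with $\epsilon>0$ and $r<m$, and
	suppose every point of $\set D$ is within distance $\delta$ of $\set X$. Let
	$\widehat{\ma L}_t$ be a smallest $t$-Lipschitz matrix for the restriction of $f$ to
	$\set X$, and put $\eta\coloneqq2\epsilon+4\Lambda\delta$.
	\begin{enumerate}
	\item[(a)] If $\ma P\set D\subset\set D$, $t\ge\epsilon$, and $r\le n<m$, then
	\begin{equation*}
		\err(f,\set U_n(\widehat{\ma L}_t))
		\le t+\eta+\Lambda\Delta\sqrt{\frac{2\eta}{(n+1-r)\,t}}.
	\end{equation*}
	\item[(b)] Suppose $\set D$ is convex, contains a ball of radius $\rho$, and
	$\eta(2R)^J\le\Lambda\Delta$ with $R$ as in~\eqref{eq:R}. Then
	$\err(f,\set U_r(\widehat{\ma L}_t))\le3\Lambda\Delta/\sqrt J$ for some
	$t=\eta(2R)^j$ with $0\le j<J$.
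	\end{enumerate}
\end{corollary}
\begin{proof}
	Dropping constraints can only lower the minimum, so
	$\|\widehat{\ma L}_t\|_\fro^2\le F(t)\le\Lambda^2$ for $t\ge\epsilon$. Moving two
	points to their nearest design points changes the left side of~\eqref{eq:def} by at
	most $2\epsilon+2\Lambda\delta$ and the right side by at most $2\Lambda\delta$. Hence
	$\widehat{\ma L}_t$ is a $(t+\eta)$-Lipschitz matrix on all of $\set D$.

	For (a), the proof of Theorem~\ref{thm:ball:upper} now gives
	$\sum_{i>r}\sigma_i(\widehat{\ma L}_t)^2\le F(t)-F(t+2\eta)\le2\eta\Lambda^2/t$, and
	we use~\eqref{eq:cert} with tolerance $t+\eta$.

	For (b), each listed $t$ is at least $\eta$, so Lemma~\ref{lem:chain} applies with
	tolerance $2t$. It gives
	$\sigma_{r+1}(\widehat{\ma L}_t)^2\le F(t)-F(2Rt)+3\Lambda^2/J$, which is at most
	$4\Lambda^2/J$ for one of the listed tolerances. For that tolerance the error is at
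	most $2t+2\Lambda\Delta/\sqrt J$, and $2t\le\Lambda\Delta/R\le\Lambda\Delta/\sqrt J$.
\end{proof}

\end{document}
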